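# Algorithmic Collusion among Any Number of Q-Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Sellers increasingly delegate pricing to reinforcement learning agents, which often reach supracompetitive prices in simulations. We prove that common demand risk turns such agents into a cartel. In our model, independent memoryless Q-learners with decaying exploration face a random number of buyers, and price changes are occasionally delayed. For any number of agents and any positive initial tables, the agents spend almost all of the long run at a price profile that is optimal for them as a group. The exceptional fraction of rounds is exponentially small in the inverse of the effective learning rate. This yields the monopoly price in the Bertrand game, and weakly Pareto efficient profits in logit markets with arbitrary costs and qualities. We also allow human sellers. One best-responding human restores competition when goods are identical, whereas no fixed number of humans can do so in a large logit market. Finally, we show that making demand risk private eliminates the collusion in the Bertrand game.

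## 1 Introduction

Since the simulations of Calvano et al. (2020), the central theoretical question about algorithmic collusion has been whether independent learning algorithms really arrive at collusive prices. Most theory avoids the learning process. Collina, Arunachaleswaran and Jagadeesan (2025), for example, assume that AI agents play an equilibrium of a repeated Bertrand game. They show that if one of $N$ sellers, earning at most the median profit, switches to a no-regret strategy, the price falls to $O(\ln N/N)$. They leave open what happens with a specific learning algorithm, with smooth demand, and with heterogeneous goods and costs.

We address these questions for memoryless Q-learning. We analyze the stochastic process itself, with no equilibrium assumption or continuous-time approximation. Our market has two frictions: the number of buyers is random and sometimes zero, and price changes are sometimes delayed. Both events may have arbitrarily small positive probability.

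Our main result is that Q-learners select the cartel outcome (Theorem 3.1). Let $\alpha$ be their learning rate and $\delta$ their discount factor, and put $\kappa=\alpha(1-\delta)$. For small $\kappa$, the agents maximize the smallest of their normalized profits in all but an $e^{-c/\kappa}$ fraction of the long run. This holds for every number of agents and every positive initialization. Each agent observes only its own profit, and the result holds even for $\delta=0$.

We then add humans (Theorem 3.3). The agents continue to act as a cartel, and they take the humans' responses into account. With identical goods, one human who learns to best respond brings the price down to the competitive level. With logit demand, many agents earn nearly the whole monopoly profit, whatever a fixed number of humans do.

The cause is that the agents bear the same risk. If Bertrand ties are settled by lottery instead of being split evenly, expected payoffs are unchanged, but the long-run price is competitive (Section 4).

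### 1.1 Related work

**Theory of collusion by Q-learners.** The closest global result points the other way. Xu and Zhao (2026), extending Dolgopolov (2024), study two memoryless Q-learners with deterministic demand. Without exploration, every common price can be absorbing. With a small constant exploration rate, only the Nash outcome is stochastically stable.

Existing positive results are more limited in scope. Banchio and Mantegazza (2022) identify collusive cycles in a continuous-time approximation. Dolgopolov (2024) obtains cooperation in the prisoner's dilemma under Boltzmann exploration. Chica, Guo and Lerman (2025) allow many firms and bound from below the probability of locking in at a high price, although lock-in at a competitive price is also possible. For agents with memory, Ashkenazi-Golan et al. (2024) prove a local folk theorem, while Bertrand et al. (2025) and *Memory-based Algorithmic Collusion* (2026) treat the two-player prisoner's dilemma. Payoff shocks and asynchronous repricing are studied numerically by Compte (2023) and Conjeaud, Abel and Kalogeratos (2026), respectively. Nisan and Zerah (2026) identify a broad class of learners that cannot collude, and ask which conditions enable collusion. To our knowledge, no earlier theorem shows that Q-learning selects the cartel outcome from arbitrary positive tables with an arbitrary number of sellers.

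**Satisficing and selection.** Several of our ideas have precedents. Sarin and Vahid (1999) analyze greedy learners whose assessments of abandoned actions stay frozen after bad luck; see also Denrell and March (2001). Aspiration learning (Karandikar et al., 1998) and payoff-dependent experimentation (Marden, Young and Pao, 2014; Wang and Wu, 2026) favor high payoffs because well-off players rarely switch. Those rules build in this dependence, whereas here it comes from demand risk. Our safe prices are related to the relative-payoff argument of Vega-Redondo (1997), which leads to competition under imitation. Our use of short, prescribed sequences of chance events follows Young (1993).

## 2 Model

### 2.1 Repeated pricing game

There are $N\ge2$ *agents* and $M\ge0$ *humans*. Every seller has a finite price set, and each agent has between $2$ and $n$ prices. In round $t$, the agents post a profile $p_t$ and the humans post a profile $h_t$. The market size $m_t$ is then drawn, and agent $i$ earns
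$$r_{i,t}=m_t\,u_i(p_t,h_t),\qquad u_i\ge0 .$$
The $m_t$ are i.i.d., take finitely many nonnegative values, and satisfy $\pi:=\Pr[m_t=0]\in(0,1)$.

**Assumption 2.1 (Safe prices).** There are weights $\omega_i>0$ and prices $p_i^0$ such that, whenever $p_j=p_j^0$,
$$u_j(p,h)>0\qquad\text{and}\qquad u_j(p,h)/\omega_j\ge u_i(p,h)/\omega_i\quad\text{for every agent } i .$$

The following markets satisfy this assumption.

- **Bertrand.** Prices lie in $\{1/K,2/K,\dots,1\}$, costs are zero, and the cheapest sellers split the market evenly. Take $p_i^0=1/K$ and $\omega_i=1$.
- **Logit.** Sellers have arbitrary qualities $a_i$ and costs $b_i$, prices exceed costs, and
$$u_i=\frac{f_i(p_i)}{1+\sum_j e^{(a_j-p_j)/\mu}},\qquad f_i(p_i)=(p_i-b_i)e^{(a_i-p_i)/\mu},$$
where the sum includes the humans. Let $p_i^0$ maximize $f_i$, and take $\omega_i=f_i(p_i^0)$.
- **Other markets with a common factor.** The same choice works whenever $u_i=f_i(p_i)G(p,h)$ with $f_i,G>0$. This includes CES demand. It also includes Cournot competition with a common marginal cost, on quantity grids that keep price above cost.

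### 2.2 Agents and humans

**Q-learning agents.** Agent $i$ keeps a table $Q_i$ with one entry per price. Initial entries are arbitrary positive numbers, and initial posted prices are arbitrary. An agent with no outstanding selection in round $t$ selects a uniformly random price with probability $\varepsilon_t$. Otherwise it selects a maximizer of $Q_i$, using any fixed tie-breaking rule.

If the selected price differs from the posted one, the change is delayed in each round with probability $\rho\in(0,1)$, independently of everything else. The old price stays posted in the meantime. At the end of the first round in which the selected price $a$ is posted, the agent makes the usual update
$$Q_i(a)\leftarrow(1-\alpha)Q_i(a)+\alpha\Big(r_{i,t}+\delta\max_{a'}Q_i(a')\Big).$$
The parameters $\alpha\in(0,1)$ and $\delta\in[0,1)$ are common to all agents. We assume $\sum_t\varepsilon_t<\infty$, which includes the exponentially decaying schedules of Calvano et al. (2020).

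**Humans.** Humans may use any randomized strategies that depend on the past. Let $B$ assign to each agent profile $p$ a nonempty set $B(p)$ of human profiles. Call round $t$ a *lapse* if $h_t\notin B(p_t)$.

**Definition 2.2.** The humans *track* $B$ if, uniformly over all behaviors of the agents,
$$\mathbb E[\text{lapses in rounds }1,\dots,T]\le o(T)+O(\sqrt T)\cdot\mathbb E\big[\#\{t\le T:p_t\ne p_{t-1}\}\big].$$

If $B(p)$ contains every human profile, this imposes no restriction. If there is one human and $B(p)$ is the set of best responses to $p$, it holds when the human best responds to the previous round.

It also holds for any no-regret algorithm restarted in rounds $1,4,9,\dots$, which is again a no-regret strategy. Indeed, while the agents' profile stays fixed within a block, each lapse costs a fixed amount of expected regret. Each block containing a change contributes at most $2\sqrt T+1$ further lapses.

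### 2.3 Cartel profiles

The largest normalized profit that the agents can jointly secure for each of them is
$$w^*=\max_p\ \min_i\ \min_{h\in B(p)}u_i(p,h)/\omega_i .$$
The safe prices show that $w^*>0$. We call $p$ a *cartel profile* if every agent $i$ has $u_i(p,h)/\omega_i\ge w^*$ for some $h\in B(p)$.

Without humans, the cartel profiles are exactly the maximizers of $\min_i u_i(p)/\omega_i$. If the humans' response is unique, they are the corresponding optima for a cartel that moves first. We measure failure to collude by
$$\operatorname{Fail}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr[p_t\text{ is not a cartel profile}].$$

## 3 Main Results: Collusion under common demand risk

### 3.1 Warmup

Suppose that exploration has ended, and put $q_i=(1-\delta)Q_i$. The selected entry is the largest one, so its update is
$$q\leftarrow(1-\kappa)q+\kappa r. \tag{1}$$
The agent keeps its price until this moving average of profit falls to its second-largest entry, which we call its *floor*. With constant demand, any profile whose profits exceed the floors therefore lasts forever.

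With random demand, every profile eventually ends in a recession. To see which ones last longest, suppose that all weights are $1$ and all floors equal $y$. Let $X_t$ be the moving average of market size. At a fixed profile $p$, agent $i$'s entry is about $u_i(p)X_t$. The profile thus survives until $X_t$ falls to $y/\min_i u_i(p)$. A recession that is deeper by a constant factor is rarer by a factor $e^{\Omega(1/\kappa)}$, so cartel profiles last much longer than all others.

This intuition leaves two gaps. Reaching a cartel profile may require all agents to switch together, while a recession usually dislodges only the worst-off agent. In addition, floors fall as agents switch, and different agents' floors could drift apart.

### 3.2 Any number of agents forms a cartel

**Theorem 3.1.** Consider a market with safe prices and no humans. There are $c,\kappa_0>0$, depending only on the market and $\rho$, such that whenever $\kappa=\alpha(1-\delta)\le\kappa_0$,
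$$\operatorname{Fail}\le e^{-c/\kappa}$$
for all positive initial tables and all summable exploration schedules.

**Corollary 3.2.** Under the conditions of Theorem 3.1, the following hold outside an expected long-run fraction $e^{-c/\kappa}$ of rounds.

1. In the Bertrand market, every agent charges the monopoly price $1$.
2. In a symmetric logit market, the agents charge a common price that maximizes joint profit among common prices.
3. In every market with safe prices, no price profile would give every agent a strictly higher profit.

**Proof ideas.** Both gaps in the warmup are closed by the safe prices. An agent whose floor is falling cycles through its prices, so it stops at its safe price with constant probability. From then on it earns at least as much as every rival. Any recession deep enough to dislodge it has already brought the agents with higher floors down to those floors.

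Applying this observation to each agent that becomes the lowest, we show that all agents repeatedly search at the same time and with nearly equal floors. Each such search reaches a cartel profile with probability bounded below independently of $\kappa$ (Lemma A.2). There are $\Omega(1/\kappa)$ opportunities before the floors can fall by a constant factor. Consequently, the floors remain too high for any other profile to last long. The full proof is in Appendix A.

### 3.3 When humans break the cartel

**Theorem 3.3.** Consider a market with safe prices in which the humans track $B$. Suppose that some profile $p^*$ attaining $w^*$ has $u_i(p^*,h)>0$ for all $i$ and $h$. Then the conclusion of Theorem 3.1 holds, with constants that may also depend on $B$.

Humans therefore do not stop the agents from coordinating. They can only reduce what coordination is worth. With identical goods, a single human makes it worthless.

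**Corollary 3.4.** In the Bertrand market with one human who tracks best responses, the only cartel profile is $(1/K,\dots,1/K)$. For small $\kappa$, the expected long-run market price is at most $1/K+e^{-c/\kappa}$.

For equilibrium agents, Collina et al. (2025) show that a price of order $\ln N/N$ can survive one defection. Against Q-learners, a tracking human removes this residual as well. Product differentiation reverses the conclusion.

**Corollary 3.5.** Consider a symmetric logit market with $a,b,\mu$ and $M$ fixed. Suppose that the grid of markups $(p-b)/\mu$ meets every unit interval in $[0,\ln N]$. Let the humans behave arbitrarily. For small $\kappa$, depending on $N$ and the grid, the agents' total profit per buyer is at least
$$(1-o_N(1))\,\mu\ln N$$
outside an expected long-run fraction $e^{-c/\kappa}$ of rounds. A monopolist owning all products earns at most $\mu\ln N+O(1)$. At the symmetric Nash equilibrium with continuous prices, the whole industry earns at most $2\mu$.

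## 4 Extension: Private demand risk

So far, prices determine market shares and only the market size is random. We now change the Bertrand market so that all of a round's buyers go to one cheapest seller, drawn uniformly. This leaves every expected payoff unchanged.

**Proposition 4.1.** In the Bertrand market with lottery tie-breaking and no humans, almost surely all sales from some round onward occur at price $1/K$. This holds for all $\alpha,\delta$ and all positive initial tables.

Under the lottery, an agent suffers long runs of bad luck much more often alone than together with its rivals. Floors adjust to these individual runs, and common recessions become too mild to dislodge everyone. The proof is in Appendix B. Within this model, a platform can thus move the market from monopoly to competition through its tie-breaking rule alone.

## 5 Discussion

We have shown that independent Q-learners can form a cartel of any size without communicating, observing rivals or making threats. The cartel profile need not be a Nash equilibrium of the pricing game. It is selected because it survives common downturns best. Whether a human competitor restores low prices then depends on how closely the goods substitute for one another.

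**Limitations.** Our agents are memoryless, so the results do not explain the punishment strategies observed by Calvano et al. (2020). The results are asymptotic: the proof uses horizons at least exponential in $1/\kappa$, and its constants deteriorate with the numbers of agents and prices. We make no claim about the run lengths used in simulations. The proof needs rounds without buyers, a positive delay probability, a common $\kappa$, and summable exploration. Proposition 4.1 shows that the common nature of demand risk cannot simply be dropped. Finally, tracking best responses is stronger than having no external regret, so Corollary 3.4 does not cover every no-regret human.

## Appendix A: Omitted Proofs from Section 3

Theorem 3.1 is the case $M=0$ of Theorem 3.3, since $w^*>0$. We prove the latter.

### A.1 Preliminaries

Rescaling an agent's profits and table by the same factor does not change play. We therefore assume $\omega_i=1$, $u_i\le1$ and $m_t\le1$. All entries below are entries of $q_i=(1-\delta)Q_i$.

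Put $\gamma=1-\kappa$. Let $m_-$ be the smallest positive market size, and let $\beta$ be $\kappa$ times the smallest possible positive profit. Thus $\beta\le\kappa m_-$, and an update with positive profit leaves the entry at least $\beta$. A *sale* is a round with $m_t>0$. A *drought* is a run of rounds with $m_t=0$.

Fix $\lambda\in(1,2]$ such that every non-cartel profile $p$ has an agent $i$ with
$$u_i(p,h)\le w^*/\lambda^5\qquad\text{for all }h\in B(p). \tag{2}$$
Constants $c,C>0$ depend only on the market, $B$ and $\rho$, and may change from line to line. Constants $C_\kappa$ may also depend on $\kappa$. We take $\kappa$ small, and in particular $\gamma^{-3n-1}\le\lambda$. Let $R$ be the least integer with $\gamma^R\le\kappa\beta/2$.

Switching off exploration after round $t_0$ changes the law of play by at most $N\sum_{t>t_0}\varepsilon_t$ in total variation. This tends to zero as $t_0$ grows, so we may assume that there is no exploration after a fixed round.

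**Recessions.** Extend $(m_t)$ to all integer times, and set
$$X_t=\sum_{s<t}\kappa\gamma^{t-1-s}m_s,\qquad F(x)=\Pr[X_t\le x].$$
Long droughts show that $F(x)>0$ for all $x>0$. Since $X_{t+1}=\gamma X_t+\kappa m_t$,
$$F(x)=\pi F(x/\gamma)\qquad\text{for }x<\kappa m_-. \tag{3}$$
Write $x_1=\kappa m_-/2$.

**Floors.** Let $v_i(t)\ge s_i(t)$ be agent $i$'s two largest entries at the start of round $t$, so that $s_i$ is its floor. The agent is *moving* in round $t$ if its current selection differs from the price it posted in round $t-1$. After exploration ends, this is determined by the history before round $t$.

**Lemma A.1.** Almost surely, all floors tend to zero. There is an almost surely finite stopping time $t_1$ from which the following hold for every agent.

(a) We have $v_i\le1$ and $s_i\le\kappa\beta/4$. Every entry is at least $\gamma s_i>0$. Also, $\gamma s_i(t)\le s_i(t+1)\le s_i(t)$.

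(b) If $i$ is moving in round $t$, then $v_i(t)\le s_i(t)/\gamma$. If it is not moving in round $t+1$, then $v_i(t+1)=\gamma v_i(t)+\kappa r_{i,t}$ and $s_i(t+1)=s_i(t)$.

(c) If $v_i\le\gamma^{-k}s_i$ for an integer $k\ge0$ and subsequent profits are zero, then any given price is selected after at most $(k+2)n$ updates.

(d) Fix $z>0$. Given any history, the expected number of future rounds in which $i$ is moving with $s_i\in(\gamma z,z]$ is at most $C$.

*Proof.* Entries remain positive and bounded. By (1), a greedy update replaces the largest entry $v$ by a number at least $\gamma v$. If this number is at least $s$, the floor is unchanged. Otherwise the new floor lies in $[\gamma s,s]$. In either case, the updated entry is at least $\gamma$ times every later floor.

Arbitrarily long droughts without delays occur almost surely, and they make all entries arbitrarily small. Hence floors tend to zero, and eventually lie below all entries that have not been updated greedily. The inequalities in (a) then hold and persist. Choose $t_1$ to be a round at which they hold, exploration has ended, and every agent's latest update and selection are greedy.

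For (b), suppose that $i$ is moving, and let $v$ be its largest entry before its latest update. The updated entry is at least $\gamma v$. The newly selected entry is a different one and is at most $v$. Thus $s_i\ge\gamma v_i$. If $i$ is not moving in round $t+1$, it updated in round $t$ and selected the same price again, which gives the second claim.

For (c), the given price has entry at least $\gamma^{k+1}v_i$. Until it is selected, each update multiplies an entry at least that large by $\gamma$. Each other entry can be updated in this way at most $k+2$ times.

For (d), in any such round all entries are at most $z/\gamma$. With probability at least $(\pi(1-\rho))^{2n}$, the next $2n$ rounds have no buyers and no delay for $i$. All its entries are then at most $\gamma z$, so its floor has left the interval permanently. The expected count is at most $2n/(\pi(1-\rho))^{2n}$. ∎

### A.2 Reaching the cartel

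Let $\tau_y$ be the first round $t\ge t_1$ with $\min_i s_i(t)\le y$.

**Lemma A.2.** There are constants $c_0,C_0>0$ with the following property. Let $\kappa$ be small, and let $y$ be sufficiently small in terms of $\kappa$. Given any history up to $\tau_y>t_1$, with probability at least $c_0$ there is a round $t^*\ge\tau_y$ such that:

1. every agent $i$ has $p_i^*$ selected and posted in round $t^*$, and $m_{t^*}>0$;
2. $\gamma^{C_0}y<s_i(t^*)\le\lambda y$ for every $i$;
3. $X_{t^*}\le\kappa\beta$.

We call such a round a *launch at level $y$*.

*Proof.* We describe an adaptive plan. In at most $C$ rounds, it prescribes whether there are buyers and whether certain changes are delayed. All other rounds are unrestricted. Each round's prescription has conditional probability bounded below by a constant. Chance therefore follows the whole plan with probability at least some $c_1>0$, independent of $\kappa$ and $y$.

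**Step 1: Parking agents at safe prices.** Initially no agent is *parked*. From $\tau_y$ onward, at the start of each round outside a parking procedure, apply the first applicable rule:

- If a parked agent $j$ has $v_j\le\gamma^{-3n}y$, call this round $\tau'$ and end Step 1.
- If an unparked agent $k$ is moving and has $s_k\le y$, park it as follows. Prescribe no buyers and no delay for $k$ until it selects $p_k^0$. Then prescribe a sale and no delay for $k$.

By Lemma A.1(b,c), a parking takes at most $3n+1$ rounds. Previously parked agents have $v_j>y\ge s_j$ throughout it, so they keep their safe prices. After it, every parked agent has $v_j\ge\beta$.

The agent whose floor has just fallen is moving at $\tau_y$, so at least one parking occurs. There are at most $N$ of them. Long droughts then ensure that $\tau'$ is almost surely finite.

If a floor falls to a value at most $y$ in an unrestricted round, that agent is moving in the next round. The next round therefore starts a parking or is $\tau'$. Thus floors fall to values at most $y$ in only $C$ rounds altogether, and Lemma A.1(a) gives
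$$s_i(\tau')\ge\gamma^Cy\qquad\text{for all }i. \tag{4}$$

Let $j$ be an agent that triggers $\tau'$, and let $t_j$ be the last round of its parking. Let $\sigma\ge t_j$ be the last sale before $\tau'$. Since $v_j(\sigma+1)\ge\beta$, the drought between $\sigma$ and $\tau'$ has length at least $\ell_y$, the least integer satisfying $\gamma^{\ell_y}\beta\le\gamma^{-3n}y$. Note that $\ell_y\to\infty$ as $y\to0$.

**Step 2: Two unlikely events.** Let $E_1$ be the event that a drought of length $\ell_y$ starts within $R+1$ rounds after the end of some parking. Then
$$\Pr[E_1]\le N(R+1)\pi^{\ell_y}.$$

Let $E_2$ be the event that there are an agent $i$, a round $t\ge\tau_y$, and an integer $k$ with $\gamma^{-k-1}>\lambda$, such that:

- $i$ is moving in round $t$ with $s_i(t)\in(\gamma^{-k}y,\gamma^{-k-1}y]$; and
- a drought of length at least $k-3n-2$ starts in round $t$.

By Lemma A.1(d),
$$\Pr[E_2]\le C\sum_{k:\ \gamma^{-k-1}>\lambda}\pi^{k-3n-2}\le e^{-c/\kappa}.$$
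Taking first $\kappa$ and then $y$ small makes each probability at most $c_1/4$. With probability at least $c_1/2$, the plan is followed and neither event occurs. We work on this event.

**Step 3: All agents reach their floors together.** For every $i$ and $t_j<t\le\tau'$, we claim that
$$v_i(t)-v_j(t)\le\max\{\gamma^{t-t_j-1},\ \kappa\beta/2\}. \tag{5}$$
This holds at $t_j+1$. If $i$ is moving in round $t+1$, then $v_i(t+1)\le s_i(t+1)/\gamma\le\kappa\beta/2$. Otherwise both values follow (1). Since $j$ posts its safe price, $r_{i,t}\le r_{j,t}$, so the new difference is at most $\gamma$ times the old one. This proves (5).

Outside $E_1$ we have $\sigma-t_j\ge R$. Hence (5) and $v_j(\sigma+1)\ge\beta$ give
$$v_i(\sigma+1)\le v_j(\sigma+1)/\gamma .$$
During the drought, the inequality $v_i\le v_j/\gamma$ persists until $i$ is first moving. From then on, $v_i\le s_i/\gamma$ persists by Lemma A.1(b). Using (4), we obtain
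$$v_i(\tau')\le\max\{\gamma^{-3n-1}y,\ s_i(\tau')/\gamma\}\le\gamma^{-C}s_i(\tau'). \tag{6}$$

Next suppose that $s_i(\tau')>\lambda y$. Then $v_i(\tau')>v_j(\tau')/\gamma$, so $i$ is moving in some round of $[\sigma+1,\tau']$. Let $t$ be the first such round. We have $v_j(t)\ge\gamma^2s_i(t)$. For $t=\sigma+1$, this follows from $v_j(t)\ge\beta$. For later $t$, it follows from
$$v_j(t)=\gamma v_j(t-1)\ge\gamma^2v_i(t-1)\ge\gamma^2s_i(t).$$
Choose $k$ with $s_i(t)\in(\gamma^{-k}y,\gamma^{-k-1}y]$. Then $\gamma^{-k-1}>\lambda$, and $v_j$ needs at least $k-3n-2$ further empty rounds to reach $\gamma^{-3n}y$. This is the excluded event $E_2$. Hence all floors at $\tau'$ are at most $\lambda y$.

**Step 4: The joint move.** If (6) holds for all agents, the plan continues the drought. It lets each agent's changes go through until that agent selects $p_i^*$ while posting a different price. It then delays that change.

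Each agent reaches this point within $C$ rounds. To see this, apply Lemma A.1(c) first to a price other than $p_i^*$ and then to $p_i^*$. The bound $v_i\le\gamma^{-C}s_i$ persists during the drought by Lemma A.1(b). Once all agents are waiting, the plan releases all changes and prescribes a sale. Call this round $t^*$.

Property 1 holds by construction. Property 2 follows from (4) and Step 3, since only $C$ further rounds have passed. Finally, $X_{t^*}\le\gamma^{\ell_y}\le\kappa\beta$ for small $y$. ∎

### A.3 Leaving other profiles

A *spell* is a maximal run of rounds, from $t_1$ onward, in which no agent is moving. The agents' profile and floors are constant during a spell. The next lemma also applies to spells cut off at a stopping time.

**Lemma A.3.** Suppose that a spell begins at profile $p$. Let $\theta\in[w^*/\lambda^5,1]$ and $z\in(0,x_1]$. Suppose that some agent $i$ has $s_i\ge\theta z$, and that $u_i(p,h)\le\theta$ for all $h\in B(p)$. Then, conditionally on the history,
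$$\mathbb E[\text{length of the spell}]\le\frac{C\kappa^{-2}}{F(z)}+C_\kappa\,\mathbb E[\text{lapses in the spell}].$$

*Proof.* Choose an integer $R_1\le C\kappa^{-2}$ with $\gamma^{R_1}\le\kappa x_1w^*/\lambda^5$. Let $k\ge1$ be least such that $\gamma^kx_1<z$. By (3),
$$F(z)\le\pi^{k-1}F(x_1). \tag{7}$$

Run consecutive trials until the spell ends. A trial first observes $R_1$ rounds. It *passes* if those rounds contribute at most $x_1$ to $X$ at their end, which has probability at least $F(x_1)$. After a pass, the trial continues until a sale occurs or $k+1$ empty rounds have elapsed. Its expected length is at most $R_1+1/(1-\pi)$.

Suppose that a passing first stage lies within the spell and contains no lapse. Then agent $i$'s entry for its posted price is at most
$$\gamma^{R_1}+\theta x_1\le\theta x_1/\gamma .$$
With probability $\pi^{k+1}$, the next $k+1$ rounds are empty. That would bring the entry below $\theta z\le s_i$, so the spell ends. The expected number of passes of this kind is therefore at most $\pi^{-k-1}$.

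Every other pass contains a lapse of the spell or belongs to the last trial. Consequently,
$$F(x_1)\,\mathbb E[\text{trials}]\le1+\pi^{-k-1}+\mathbb E[\text{lapses in the spell}].$$
Multiplying by the bound on the expected trial length and using (7) proves the lemma. ∎

### A.4 Proof of Theorems 3.1 and 3.3

Fix a small $\kappa$ and let $T\to\infty$. By (3), we can choose $x=\gamma^kx_1$, with $k$ an integer, such that $\pi\le TF(x)\le1$. Then $x\to0$ and $\ln(1/x)\le C_\kappa\ln T$. Applying (3) again gives
$$F(x/\lambda)\le e^{-c/\kappa}/T,\qquad F(\lambda x)\ge e^{c/\kappa}/T. \tag{8}$$
Put $y=w^*x/\lambda^3$.

Let $G$ be the event that $t_1\le T^{1/4}$ and all floors at $t_1$ exceed $y$. It has probability $1-o(1)$. Define a stopping time by
$$T'=\begin{cases}\min\{T+1,\tau_{y/\lambda}\}&\text{on }G,\\ \min\{t_1,\lceil T^{1/4}\rceil\}&\text{otherwise.}\end{cases}$$
By Lemma A.1(d), the expected number of rounds in $[t_1,T')$ with a moving agent is at most $C_\kappa\ln T$. The expected number of profile changes before $T'$ is thus $o(\sqrt T)$. Apply Definition 2.2 to agents who freeze their prices at $T'$. This gives
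$$\mathbb E[\text{lapses before }T']=o(T). \tag{9}$$

**Step 1: The floors stay high.** We show that
$$\Pr[T'\le T]\le e^{-c/\kappa}+o(1). \tag{10}$$

Work on $G$. Consider the levels $y_l=\gamma^{lC_0}y$ for integers $l\ge0$ with $y_{l+1}\ge y/\lambda$. There are at least $c/\kappa$ of them. A launch at level $y_l$ occurs before $\tau_{y_{l+1}}$, so Lemma A.2 can be applied successively. Except with probability $(1-c_0)^{c/\kappa}$, there is a launch $t^*<\tau_{y/\lambda}$, and its floors are at most $\lambda y$.

Suppose that nevertheless $\tau_{y/\lambda}\le T$. Then some agent is moving in a round of $(t^*,T']$. Let $t$ be the first such round, and let $i$ be such an agent. Its entry for $p_i^*$ is at most $\lambda y$ at time $t$.

Let $\sigma\ge t^*$ be the last sale before $t$. Since $u_i(p^*,h)>0$ for all $h$, that entry was at least $\beta$ after round $\sigma$. The subsequent drought therefore has length at least $k-C_\kappa$. Any given round is followed by such a drought with conditional probability at most
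$$C_\kappa\pi^k\le C_\kappa F(x)\le C_\kappa/T .$$
By (9) and a union bound, the probability that this scenario occurs with a lapse in $[\sigma-R,\sigma]$ is $o(1)$.

If there is no such lapse, the entry after round $\sigma$ is at least
$$w^*\sum_{s=\max\{t^*,\sigma-R\}}^{\sigma}\kappa\gamma^{\sigma-s}m_s\ \ge\ w^*(X_{\sigma+1}-\kappa\beta)\ \ge\ w^*X_{\sigma+1}/\lambda .$$
The first inequality uses $X_{t^*}\le\kappa\beta$ and $\gamma^R\le\kappa\beta$. The second uses $X_{\sigma+1}\ge\beta$. During the drought, the entry and $X$ are both multiplied by $\gamma$ in each round. Hence
$$X_t\le\lambda^2y/w^*=x/\lambda .$$
By (8), the probability that this happens for some $t\le T$ is at most $e^{-c/\kappa}$. This proves (10).

**Step 2: Other profiles occupy little time.** It remains to bound the total length of non-cartel spells, cut off at $T'$. During these spells, all floors exceed
$$y/\lambda=(w^*/\lambda^5)\,\lambda x .$$
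By (2), Lemma A.3 applies to each of them with $\theta=w^*/\lambda^5$ and $z=\lambda x$.

Every spell except possibly the first follows a round in which some agent is moving. Suppose that this agent's floor lies in $(\gamma^{l+1},\gamma^l]$. By Lemma A.1(b), it has the same floor during the spell. Lemma A.3 therefore also applies with $\theta=1$ and $z=\min\{x_1,\gamma^{l+1}\}$. Taking the better choice, we may use
$$z_l=\min\{x_1,\max\{\lambda x,\gamma^{l+1}\}\}.$$

By Lemma A.1(d), each $l$ accounts for at most $C$ spells in expectation. Together with (9), this bounds the expected total length by
$$C\kappa^{-2}\Bigg(\frac1{F(\lambda x)}+\sum_{l\ge0:\ \gamma^l>y/\lambda}\frac1{F(z_l)}\Bigg)+o(T).$$
At most $C/\kappa$ terms have $z_l=\lambda x$, because $\lambda x$ is a constant multiple of $y/\lambda$. By (3), the terms with $\lambda x<z_l<x_1$ form a geometric series with sum at most $C/F(\lambda x)$. The remaining terms sum to at most $C_\kappa$. By (8), the total is at most
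$$\frac{C\kappa^{-3}}{F(\lambda x)}+o(T)\le e^{-c/\kappa}T+o(T).$$

On $G$, the rounds before $t_1$ and the moving rounds before $T'$ contribute $o(T)$. Adding (10) and decreasing $c$ gives $\operatorname{Fail}\le e^{-c/\kappa}$. ∎

### A.5 Proofs of the corollaries

*Proof of Corollary 3.2.* In the Bertrand market, some agent earns zero unless all prices are equal. Among common prices, $1$ is best. In symmetric logit, take a non-uniform profile and raise every price to the highest one. This strictly raises the profit of the highest-priced agent, and gives every agent that new profit. Hence cartel profiles are uniform. The last claim holds because a profile that is strictly better for everyone has a larger minimum normalized profit. ∎

*Proof of Corollary 3.4.* In a cartel profile, every agent earns a positive profit against some best response. All agents must therefore charge the same price $p$, and some best response must be at least $p$. If $p\ge2/K$, undercutting earns the human $p-1/K\ge p/2>p/(N+1)$, so this is impossible. Thus $p=1/K$. This profile gives every agent positive profit against every human price, and Theorem 3.3 applies. ∎

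*Proof of Corollary 3.5.* Let $B(p)$ contain every human profile, so that Theorem 3.3 applies. Take unit weights and measure profit in units of $\mu$. Write $\xi_i=(p_i-b)/\mu$ and $E=e^{-(a-b)/\mu}$. Then
$$u_i=\frac{\xi_ie^{-\xi_i}}{E+S+H},\qquad S=\sum_{\text{agents }j}e^{-\xi_j},$$
where the humans contribute $H\in[0,M]$. A common markup in $[\ln(N/\ln N)-1,\ln(N/\ln N)]$ gives $S\ge\ln N$. Hence
$$W:=Nw^*\ge(1-o_N(1))\ln N .$$

Let $\xi$ be the highest agent markup in a cartel profile. Then $S\ge Ne^{-\xi}$, and the cartel condition for that agent implies
$$W\le\frac{\xi}{1+Ee^\xi/N}.$$
In particular, $e^\xi/\xi\le N/(EW)$, so $\xi\le(1+o_N(1))\ln N$. Substituting back gives $Ee^\xi/N\le\xi/W-1=o_N(1)$. Thus $S\to\infty$, uniformly over cartel profiles. The humans can therefore change each agent's profit only by a factor $1+o_N(1)$. Every agent earns at least $(1-o_N(1))w^*$ against every $h$.

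For the benchmarks, industry profit $\Pi$ at any prices satisfies
$$E\Pi=\sum_{\text{sellers }j}(\xi_j-\Pi)e^{-\xi_j}\le(N+M)e^{-\Pi-1},$$
so $\Pi\le\ln N+O(1)$. At the symmetric Nash equilibrium, the first-order condition gives markup $1/(1-\text{market share})\le2$. ∎

## Appendix B: Omitted Proof from Section 4

*Proof of Proposition 4.1.* As before, we may switch off exploration after a fixed round. Lemma A.1 still holds, since its proof uses only that profits lie in $[0,1]$ and vanish in droughts. Constants may now depend on $\kappa$. Define an agent's *depth* as $\ln s_i/\ln\gamma$. It is nondecreasing and grows by at most one per round.

By Lemma A.1(b,c), the following holds.

> $(\ast)$ Whenever an agent is moving, with probability at least $c$ it wins a sale at price $1/K$ within $3n+1$ rounds.

Floors tend to zero, so agents move infinitely often. Hence there are almost surely infinitely many sales at $1/K$. It suffices to show that the sequence of sale prices is eventually nonincreasing.

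**Step 1: Depths are eventually at most $C\ln t$.** While an agent's depth grows from $k$ to $2k$, there are at least $ck$ successive opportunities to apply $(\ast)$. By Borel–Cantelli, for all large $k$ it wins a sale at $1/K$ at some depth in $[k,2k]$. Before moving again, it must spend $k-C$ consecutive rounds at that price without winning. At price $1/K$ it wins each round with probability at least $(1-\pi)/N$. Almost surely, such runs up to time $t$ have length at most $C\ln t$ for all large $t$. The claim follows.

**Step 2: Depths outgrow common droughts.** Choose an integer $D>2\pi/(1-\pi)$. There is then a number $\pi'\in(\pi,1)$ with
$$\sum_{d=0}^{D-1}\frac{1-\pi}{2}\,\pi^d(\pi')^{-d-1}=1. \tag{11}$$
Choose $A,A'$ such that
$$\frac1{\ln(1/\pi)}<A<A'<\frac1{\ln(1/\pi')}.$$
We show that every depth is eventually at least $A'\ln t$.

Fix an agent $i$ and a large $T$. Consider rounds in $[T/2,T]$, after $t_1$, in which all floors are below $\beta\gamma^D$, all depths are at most $C\ln T$, and $i$'s depth is below $A'\ln T$. Within $C\ln T$ rounds, a given rival either wins a sale or is moving. By $(\ast)$, some rival therefore wins a sale within $C\ln T$ rounds with probability at least $c$.

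That rival's price is at most $i$'s, and it keeps this price for the next $D$ rounds. Unless $i$ moves, the first sale in those rounds goes to a rival with probability at least $1/2$. Let $g(L)$ be the infimum, over such histories ending in a rival's sale, of the probability that during the next $L$ rounds $i$ moves or earns nothing. Put $g(L)=1$ for $L\le0$. For $L\ge1$,
$$g(L)\ge\sum_{d=0}^{D-1}\frac{1-\pi}{2}\,\pi^d g(L-d-1).$$
By (11) and induction, $g(L)\ge(\pi')^{L+D}$.

After $\lceil A'\ln T\rceil$ rounds without profit, $i$ must have started moving. With probability at least $c$, its depth then grows by at least one within $2n$ rounds, as in Lemma A.1(d). Thus each block of $C\ln T$ rounds increases its depth by at least one with conditional probability at least $cT^{-1+\eta}$, where $\eta=1-A'\ln(1/\pi')>0$.

There are at least $cT/\ln T$ such blocks. The probability that the stated conditions persist throughout $[T/2,T]$ is therefore at most $e^{-T^{\eta/2}}$ for large $T$. Borel–Cantelli, Lemma A.1 and Step 1 prove the claim.

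**Step 3: Sale prices stop rising.** Almost surely, for all large $t$, the drought following round $t$ has length at most $A\ln t$. An agent that wins a sale in round $t$ therefore keeps an entry of at least
$$\beta\gamma^{A\ln t}>\gamma^{A'\ln t}\ge s_i$$
until the next sale. It still posts the same price at that sale, so the sale price cannot rise. ∎
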